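\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Exponential Tracking for Laterally-Bounded Force
Vehicles with Regular Saturation and Bounded Reference Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exponential tracking theorem of
Franchi, Carli, Bicego and Ryll for Laterally-Bounded Force (LBF) aerial
vehicles. One Lyapunov function, the energy plus a squared acceleration,
serves for both the attitude loop and the position loop. The proof allows all
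positive gains, all initial position and velocity errors, and every initial
attitude energy below that of a half-turn. This includes the original region
of attraction whenever the principal moments of inertia differ by a factor of
at most two. For arbitrary inertia and initial conditions, the errors decay
exponentially unless the attitude error tends to a half-turn. We make explicit
two hypotheses that the original argument needs: the reference acceleration is
bounded, and the saturation error is at most proportional to the distance from
the feasible set. The second holds for the underactuated, conic and cylindric
models. Counterexamples show that the printed statement is false if either
hypothesis, or the restriction on the inertia, is omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-rotor with tilted propellers can push sideways without rotating, but
only up to a limit. Franchi, Carli, Bicego and Ryll~\cite{FCBR} model such
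platforms, together with ordinary quadrotors, as LBF vehicles. Their
controller computes the force needed to follow a position reference, selects
an attitude at which that force is available, and steers the vehicle to it.
Their main result, \cite[Thm.~1]{FCBR}, is the exponential stability of the
position, velocity, attitude and angular velocity errors.

In this paper we derive that result from one elementary computation. Both
feedback loops are damped mechanical systems. In such a system the
acceleration obeys a damped equation of the same form as the velocity. If the
squared acceleration is added to the energy with a suitable weight, the sum
therefore dissipates both quantities. It is a sum of nonnegative terms, so no
positivity condition has to be checked. We apply this observation to each
loop, add the two inequalities, and integrate.

The printed statement needs three qualifications. The reference acceleration
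must be controlled, and we take it to be bounded. The saturation must have
some regularity, which it has in all three models defined in~\cite{FCBR}.
Finally, when the ratio $\kappa$ between the largest and smallest moments of
inertia exceeds two, the printed region of attraction can contain motions that
converge to a half-turn attitude error. We prove that the statement fails
without each qualification. Under the first two, we prove it on a larger
region when $\kappa\le2$, and for every $\kappa$ along all motions that do not
converge to a half-turn. The gains and the initial translational errors are
not restricted.

After a review of earlier proofs, Sec.~\ref{sec:model} recalls the model.
Section~\ref{sec:control} contains the theorem and its proof, which uses only
the short lemma in the Appendix. Section~\ref{sec:sat} verifies the hypothesis
on the saturation, Sec.~\ref{sec:ex} gives the counterexamples, and
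Sec.~\ref{sec:concl} concludes.

\subsection{Motivations and Earlier Proofs}

The proof in~\cite{FCBR} has three ingredients. Attitude convergence is quoted
from Lee, Leok and McClamroch~\cite{LLM}. The mismatch $\gamma$ between the
applied and the requested force is then asserted to satisfy
$\|\gamma(t)\|\le Ce^{-\rho t}\|\gamma(0)\|$. A cascade lemma for Hurwitz
systems finishes the argument. The middle step is a gap. The mismatch depends
on the position error, which is not yet known to be bounded, and it can vanish
at $t=0$ without vanishing later.

The usual complete analysis, detailed in~\cite{LLM2} for the quadrotor, adds a
small cross term to the energy of each loop. The weights are then chosen to
make several auxiliary matrices positive definite. In~\cite{LLM2} this gives
exponential stability under a gain condition and a bound on the initial
position error, and large attitude errors need a separate argument. The same
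method is used for thrust-vectoring vehicles in~\cite{IL} and for hovering
with spurious forces in~\cite{OMF}. Other approaches rely on reduction
theorems for differential inclusions~\cite{ILZ} or, for autonomous cascades,
on chain recurrence and stable manifolds~\cite{WKK}. Lopez~\cite{Lopez}
obtains a streamlined proof with a different, sliding-variable attitude law,
assuming along the way that the velocity error is bounded.

Here the controller is unchanged. A single lemma replaces the attitude
theorem, the auxiliary matrices and the Hurwitz property, and a single scalar
inequality replaces the cascade lemma and any separate boundedness argument.
The ideas involved are classical, and our contribution is to combine them in
this way. The use of the total energy goes back to Koditschek~\cite{Kod}, and
the identities on $SO(3)$ are standard~\cite{LLM,LLM2}. Using the squared
vector field in a Lyapunov function is Krasovskii's method~\cite{Kra}. When
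that square is expanded it contains a cross term of the familiar
kind~\cite{BL}. The last hypothesis of our lemma is a weak form of the
Polyak--\L{}ojasiewicz inequality, which is known to give exponential decay
for the heavy-ball equation~\cite{AGV}. The final integration is the Gronwall
argument for cascades with linear growth~\cite{SJK,WKK}.

\section{The Laterally-Bounded Force Model}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$e_1,e_2,e_3$ for the standard basis. The skew matrix $[x]_\times$ is defined
by $[x]_\times y=x\times y$. Positive definite matrices are symmetric.

The vehicle has mass $m>0$, positive definite inertia $J$, position $p$,
attitude $R\in SO(3)$ and body angular velocity $\omega$. It obeys
\begin{align}
m\ddot p&=-mge_3+Ru_1,\label{eq:trans}\\
\dot R&=R[\omega]_\times,\qquad
J\dot\omega=-\omega\times J\omega+u_2.\label{eq:rot}
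\end{align}
The moment $u_2$ is unconstrained. For $x\in\R^3$ let $\bar x=(x_1,x_2)$. The
set of feasible forces is
\[
\U_1=\{x\in\R^3:\ \bar x\in\U_{xy}(x_3),\ x_3\ge0\},
\]
where each set $\U_{xy}(x_3)\subset\R^2$ contains the origin.

\begin{remark}[The three models of~\cite{FCBR}]\label{rem:models}
In each of them $\U_{xy}(x_3)$ is a closed disc centered at the origin. Its
radius is $0$ for the underactuated vehicle, a constant multiple of $|x_3|$
for the conic LBF, and a constant for the cylindric LBF.
\end{remark}

A requested body force $x$ is replaced by its saturation
\[
S(x)=(\sat\bar x,\ x_3),
\]
where $\sat\bar x$ is the nonnegative multiple of $\bar x$ in $\U_{xy}(x_3)$
that is closest to $\bar x$.

\section{Exponential Tracking on SE(3)}\label{sec:control}

Fix a reference $(p_r(t),R_r(t))$, positive definite matrices $K_p,K_v$ and
numbers $k_R,k_\omega>0$. Put $e_p=p-p_r$, $e_v=\dot e_p$ and
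\[
f_r=m\ddot p_r+mge_3-K_pe_p-K_ve_v .
\]
The controller selects a desired attitude $R_d(t)$ at which $f_r$ is feasible,
that is,
\begin{equation}\label{eq:feas}
R_d(t)^Tf_r(t)\in\U_1\qquad\text{for all }t\ge0 .
\end{equation}
As in~\cite{FCBR}, we assume that its angular velocity $\omega_d$ and the
derivative $\dot\omega_d$ exist for all $t\ge0$. With $Q=R_d^TR$, the attitude
errors are
\begin{gather*}
d=\tfrac12\tr(I-Q),\qquad [e_R]_\times=\tfrac12(Q-Q^T),\\
e_\omega=\omega-Q^T\omega_d .
\end{gather*}
(The definition of $e_\omega$ in~\cite{FCBR} has $RR_d^T$ in place of $Q^T$.
This is a misprint, since the control law and the proof there use $Q^T$.) The
control law is
\begin{align}
u_1&=S(R^Tf_r),\label{eq:u1}\\
u_2&=\omega\times J\omega-k_Re_R-k_\omega e_\omega\notag\\
&\qquad-J\big([\omega]_\times Q^T\omega_d-Q^T\dot\omega_d\big).\label{eq:u2}
\end{align}
Solutions are locally absolutely continuous, and differential relations hold
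almost everywhere.

We use two hypotheses, with constants $b$ and $L$:
\begin{enumerate}
\item[(A1)] $\|m\ddot p_r(t)+mge_3\|\le b$ for all $t\ge0$;
\item[(A2)] $\|S(x)-x\|\le L\|x-y\|$ for all $x\in\R^3$, $y\in\U_1$.
\end{enumerate}
Hypothesis (A1) is also made in~\cite{LLM2}. It is automatic for a $C^2$
reference on a compact time interval, which is where~\cite{FCBR} defines its
references. We call the saturation \emph{regular} when (A2) holds.
Section~\ref{sec:sat} shows that this is so for the models of
Remark~\ref{rem:models}.

Let $z=(e_p,e_v,e_R,e_\omega)$, and define the attitude energy
\[
E=d+\frac{e_\omega^TJe_\omega}{2k_R}.
\]
A half-turn error at rest has $E=d=2$.

\begin{thm}\label{thm:main}
Consider solutions of \eqref{eq:trans}--\eqref{eq:rot} under the control
\eqref{eq:u1}--\eqref{eq:u2}, and assume \eqref{eq:feas}, (A1) and (A2).

(i) For every $\psi<2$ there are $C,\lambda>0$, depending only on
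$\psi,b,L,m,J$ and the gains, such that $E(0)\le\psi$ implies
\begin{equation}\label{eq:main}
\|z(t)\|+\|R(t)-R_d(t)\|\le Ce^{-\lambda t}\|z(0)\|
\end{equation}
for all $t\ge0$. Thus the zero equilibrium of the errors is exponentially
stable, and it attracts every initial state with $E(0)<2$.

(ii) From an arbitrary initial state, either $d(t)\to2$, or \eqref{eq:main}
holds with constants that depend on $Q(0)$ and $e_\omega(0)$ instead of
$\psi$.
\end{thm}

\begin{proof}
Substituting the control into the model gives
\begin{align}
\dot Q&=Q[e_\omega]_\times,\qquad
J\dot e_\omega=-k_Re_R-k_\omega e_\omega,\label{eq:att}\\
m\dot e_v&=-K_pe_p-K_ve_v+\gamma,\qquad \gamma=Ru_1-f_r.\label{eq:pos}
\end{align}
We apply Lemma~\ref{lem:damped} of the Appendix to each loop, with the data of
Table~\ref{tab:data}.

\begin{table}[t]
\caption{The two uses of Lemma~\ref{lem:damped}}
\label{tab:data}
\centering
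\begin{tabular}{lll}
\toprule
Quantity & Attitude & Position\\
\midrule
Inertia $M$ & $J$ & $mI$\\
Damping $D$ & $k_\omega I$ & $K_v$\\
Velocity $v$ & $e_\omega$ & $e_v$\\
Potential $U$ & $k_Rd$ & $\frac12e_p^TK_pe_p$\\
Gradient $h$ & $k_Re_R$ & $K_pe_p$\\
Input $w$ & $0$ & $\gamma$\\
\midrule
Resulting function $V$ & $V_R$ & $V_p$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Attitude.} If $Q$ is a rotation by the angle $\theta$, then
$d=1-\cos\theta$ and $\|e_R\|=|\sin\theta|$, and
\begin{equation}\label{eq:geom}
\|e_R\|^2=d(2-d),\qquad \|R-R_d\|^2=2d .
\end{equation}
By \eqref{eq:att}, $\dot d=-\frac12\tr(Q[e_\omega]_\times)=e_R^Te_\omega$.
Also $\|\dot e_R\|\le\|e_\omega\|$, because $[\dot e_R]_\times$ is the skew
part of $Q[e_\omega]_\times$, and taking the skew part does not increase the
Frobenius norm. Next,
\begin{equation}\label{eq:energy}
\dot E=-(k_\omega/k_R)\|e_\omega\|^2\le0 .
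\end{equation}
In case (i) we thus have $d\le\psi$, and so $d\le\|e_R\|^2/(2-\psi)$. The
lemma gives a function $V_R\ge2k_Rd$, comparable to
$\|e_R\|^2+\|e_\omega\|^2$, such that
\begin{equation}\label{eq:VR}
\dot V_R\le-2\alpha V_R .
\end{equation}

\emph{Position.} Here the hypotheses of the lemma hold with
$\ell=\max\{\|K_p\|,\|K_p^{-1}\|\}$, and $V_p$ is comparable to
$\|e_p\|^2+\|e_v\|^2$. By \eqref{eq:feas} we may take $x=R^Tf_r$ and
$y=R_d^Tf_r$ in (A2). Together with \eqref{eq:geom} and (A1), this gives
\[
\|\gamma\|^2\le2L^2d\,\|f_r\|^2
\le\frac{L^2}{k_R}V_R\big(b+\|K_pe_p+K_ve_v\|\big)^2 .
\]
Take $\alpha$ to be the smaller of the two rates supplied by the lemma. Then,
for some constant $c>0$,
\begin{equation}\label{eq:Vp}
\dot V_p\le-2\alpha V_p+cV_R(1+V_p).
\end{equation}
By \eqref{eq:VR} and \eqref{eq:Vp}, the sum $W=V_p+(c/\alpha)V_R$ satisfies
\[
\dot W\le(-\alpha+cV_R)\,W .
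\]
Since $\int_0^tV_R\le V_R(0)/(2\alpha)$ by \eqref{eq:VR}, we obtain
\[
W(t)\le e^{cV_R(0)/(2\alpha)}\,e^{-\alpha t}\,W(0).
\]
The function $W$ is comparable to $\|z\|^2$ and bounds a multiple of
$\|R-R_d\|^2$, while $V_R(0)$ is bounded in terms of $\psi$. This proves~(i).

For (ii), only the bound on the potential $k_Rd$ needs a new argument. By
\eqref{eq:energy} and \eqref{eq:att}, $e_\omega$ is square integrable and has
a bounded derivative, so it tends to zero. Hence $d$ has the same limit as the
monotone function $E$. Suppose that this limit is not $2$. Then
$2-d+\|e_\omega\|^2$ has a positive limit. It never vanishes, because its
zeros are equilibria of \eqref{eq:att} with $d=2$. Its infimum $\eta$ is
therefore positive, and $\eta$ depends only on the solution of the autonomous
system \eqref{eq:att}. By \eqref{eq:geom},
$\eta d\le\|e_R\|^2+2\|e_\omega\|^2$. The lemma applies again, and the rest of
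the proof is unchanged.
\end{proof}

\begin{remark}[The original region of attraction]\label{rem:region}
The initial conditions in \cite[Thm.~1]{FCBR} are $d(0)<2$ and
\begin{equation}\label{eq:printed}
\|e_\omega(0)\|^2<\frac{2k_R}{\lambda_{\min}(J)}\big(1-d(0)\big).
\end{equation}
With $\kappa=\lambda_{\max}(J)/\lambda_{\min}(J)$, they imply $d(0)<1$ and
\[
E(0)<d(0)+\kappa\big(1-d(0)\big)\le\kappa .
\]
Part (i) thus covers the whole region when $\kappa\le2$. This includes every
rigid body whose two smaller principal moments are equal, since the largest
moment is at most the sum of the other two. If $\lambda_{\min}$ in
\eqref{eq:printed} is replaced by $\lambda_{\max}$, the eigenvalue used in
\cite[Prop.~1]{LLM2}, then $E(0)<1$ and part (i) applies for every $J$. For
\eqref{eq:printed} as it stands and $\kappa>2$, part (ii) covers every initial
state from which $R$ approaches $R_d$ at all. Section~\ref{sec:ex3} shows that
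the region can contain other states.
\end{remark}

Full-pose tracking, \cite[Thm.~2]{FCBR}, follows by the argument given there.
Let $u_1^r=R_r^T(m\ddot p_r+mge_3)$ be the nominal force.

\begin{thm}\label{thm:pose}
In the setting of Theorem~\ref{thm:main}, suppose that $E(0)<2$, or more
generally that $d(t)\not\to2$. Suppose that, for some $\rho>0$ and all large
$t$, we have $u_1^r\in\U_1$ and $\dist(u_1^r,\partial\U_1)>\rho$. If the
controller selects $R_d=R_r$ whenever $R_r^Tf_r\in\U_1$, then $R_d(t)=R_r(t)$
for all large $t$. In particular, the full pose is tracked exponentially.
\end{thm}

\begin{proof}
By \eqref{eq:main}, $\|R_r^Tf_r-u_1^r\|=\|K_pe_p+K_ve_v\|$ is eventually less
than $\rho$. Hence $R_r^Tf_r\in\U_1$ for all large $t$.
\end{proof}

\section{Regularity of the Saturation for an Important Class}\label{sec:sat}

Theorem~\ref{thm:main} uses the shape of the force set only through (A2). We
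now check this property for convex cross-sections of bounded eccentricity. Let
$B(r)\subset\R^2$ be the closed disc of radius $r$ about the origin.

\begin{prop}\label{prop:sat}
Suppose that each $\U_{xy}(s)$ is closed and convex, and that
$B(r(s))\subset\U_{xy}(s)\subset B(\sigma r(s))$ for some $r(s)\ge0$ and a
fixed $\sigma\ge1$. Suppose also that $s\mapsto\U_{xy}(s)$ is
$\Lambda$-Lipschitz in the Hausdorff distance. Then (A2) holds with
$L=\sigma(1+\Lambda)$.
\end{prop}

\begin{proof}
Put $K=\U_{xy}(x_3)$ and $r=r(x_3)$. We claim that
$\|S(x)-x\|\le\sigma\dist(\bar x,K)$. This is clear if $\bar x\in K$ or $r=0$.
Otherwise let $\mu$ be the Minkowski functional of $K$. It is
$(1/r)$-Lipschitz and at most $1$ on $K$. Since
$\sat\bar x=\bar x/\mu(\bar x)\in K$,
\[
\|S(x)-x\|=\frac{\|\bar x\|}{\mu(\bar x)}\big(\mu(\bar x)-1\big)
\le\sigma r\,\frac{\dist(\bar x,K)}{r}.
\]
This proves the claim. Finally, every $y\in\U_1$ satisfies
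$\dist(\bar x,K)\le\|\bar x-\bar y\|+\Lambda|x_3-y_3|$.
\end{proof}

The three models of Remark~\ref{rem:models} satisfy these hypotheses with
$\sigma=1$. Any fixed compact convex cross-section with the origin in its
interior, such as a rectangle, satisfies them for some $\sigma$.

\begin{remark}
The law \eqref{eq:u1}, which is that of~\cite{FCBR}, may request a negative
thrust during a transient. One can prevent this by using $S(x^+)$ instead of
$S(x)$, where $x^+=(\bar x,\max\{x_3,0\})$. For $y\in\U_1$, both $\|x^+-x\|$
and $\|x^+-y\|$ are at most $\|x-y\|$. The modified map therefore satisfies
(A2) with constant $L+1$, and both theorems hold for it.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Each of the following examples satisfies the printed hypotheses of
\cite[Thm.~1]{FCBR} on $t\ge0$ and uses only feasible inputs, but has
$e_p\not\to0$. Each violates just one of (A1), (A2) and $\kappa\le2$.

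The construction is the same in all three. Take $m=k_R=1$, $K_p=K_v=I$ and
$R_d=R_r=I$. Let $n$ be a unit eigenvector of $J$ with eigenvalue $j$. Then
$R=\exp(\theta[n]_\times)$ solves \eqref{eq:att} whenever
\begin{equation}\label{eq:pend}
j\ddot\theta+k_\omega\dot\theta+\sin\theta=0 .
\end{equation}
Prescribe a force $f(t)\in\U_1$ and put $\gamma=RS(R^Tf)-f$. Solve
$\ddot e_p+\dot e_p+e_p=\gamma$ with zero initial data, and choose the
reference so that
\[
\ddot p_r=f-ge_3+e_p+\dot e_p .
\]
Then $f_r=f$, condition \eqref{eq:feas} holds, and $p=p_r+e_p$ solves the
closed loop. If $\gamma$ has a limit, then $e_p$ tends to that limit and
$\dot e_p\to0$. If in addition $f$ is bounded, then (A1) holds.

In the first two examples $J=I$, $k_\omega=2$, $\dot\theta(0)=0$, and
$\theta(0)\in(0,\pi/2)$ is as small as we please. The attitude part of the
proof of Theorem~\ref{thm:main} uses neither (A1) nor (A2), and it gives
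$|\theta|\le\theta(0)$ and $\theta\to0$. Moreover $\theta$ stays positive.
Indeed, $e^t\theta$ starts with positive value and slope, and
$(e^t\theta)''=e^t(\theta-\sin\theta)\ge0$ as long as $\theta\ge0$.

\subsection{Unbounded Reference Acceleration}

Let $\U_{xy}=\{0\}$, $n=e_1$ and $f=e_3/\sin\theta$. Then
\[
\gamma=(f^TRe_3)Re_3-f=-(\cos\theta)e_2-(\sin\theta)e_3 ,
\]
so $e_p\to-e_2$.

\subsection{Irregular Saturation}

Let $\U_{xy}=[-1,1]\times\{0\}$, $n=e_3$ and $f=e_1+e_3$. The lateral part of
$R^Tf$ is $(\cos\theta,-\sin\theta)$, and its only multiple in $\U_{xy}$ is
zero. Hence $\gamma=-e_1$ at all times, and $e_p\to-e_1$.

\subsection{Large Inertia Ratio}\label{sec:ex3}

Let $J=\operatorname{diag}(3,1,3)$, $n=(e_1+e_3)/\sqrt2$, $\U_{xy}=\{0\}$ and
$f=e_3$. Every initial condition $\theta(0)=0$, $\dot\theta(0)=s\in[0,4/3]$
satisfies \eqref{eq:printed}, because $s^2<2$.

For $s=4/3$ we have $E(0)=8/3>2$, so the undamped pendulum passes
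$\theta=\pi$. By continuity it also does so for some small $k_\omega>0$, which
we fix. It cannot return to $\pi$, since $E\le2$ at a turning point and $E<2$
afterwards. Thus the solution with $s=0$ converges to $0$, and the one with
$s=4/3$ does not.

Every solution of the damped pendulum \eqref{eq:pend} converges to a multiple
of $\pi$, and the basins of the even multiples are open and disjoint. Since
$[0,4/3]$ is connected, some $s$ in it leads to an odd multiple. For this $s$
we have $Re_3\to e_1$, so $\gamma\to-e_3$ and $e_p\to-e_3$.

\section{Conclusions}\label{sec:concl}

For bounded reference acceleration and regular saturation, the controller
of~\cite{FCBR} tracks exponentially along every motion whose attitude error
does not tend to a half-turn, and in particular whenever $E(0)<2$. The proof
consists of one dissipation inequality, used twice, and one integration. We
have not tried to optimize the constants. As in~\cite{FCBR}, the existence of
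a twice differentiable feasible attitude $R_d$ is a hypothesis, and its
construction is a separate question.

\section{Appendix}

Two nonnegative quantities are called \emph{comparable} if each is at most a
constant times the other.

\begin{lem}\label{lem:damped}
Let $M,D$ be positive definite matrices and let $\ell>0$. Suppose that the
functions $U(t)\ge0$ and $h(t),v(t),w(t)\in\R^3$ satisfy
\begin{gather*}
M\dot v=-h-Dv+w,\qquad \dot U=h^Tv,\\
\|\dot h\|\le\ell\|v\|,\qquad U\le\ell\big(\|h\|^2+\|v\|^2\big).
\end{gather*}
Let $a=-M^{-1}(h+Dv)$ be the unforced acceleration. Put
$\delta=\lambda_{\min}(D)$, $\varepsilon=\delta/\ell$ and
\[
V=2U+v^TMv+\varepsilon^2a^TMa .
\]
Then $V$ is comparable to $\|h\|^2+\|v\|^2$, and
\[
\dot V\le-2\alpha V+\beta\|w\|^2
\]
for some $\alpha,\beta>0$. All constants depend only on $M$, $D$ and $\ell$.
\end{lem}

\begin{proof}
Let $N=\|v\|^2+\varepsilon^2\|a\|^2$. The linear map $(h,v)\mapsto(a,v)$ is
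invertible, so $N$ is comparable to $\|h\|^2+\|v\|^2$. By the bound on $U$, it
is also comparable to $V$. Since $\dot v=a+M^{-1}w$, we have
\[
M\dot a=-\dot h-Da-DM^{-1}w .
\]
Therefore, for a constant $c_0$,
\begin{align*}
\dot V&=-2v^TDv-2\varepsilon^2a^TDa-2\varepsilon^2a^T\dot h\\
&\qquad+2\big(v-\varepsilon^2M^{-1}Da\big)^Tw\\
&\le-2\delta N+2\delta\varepsilon\|a\|\|v\|+c_0\sqrt N\,\|w\| .
\end{align*}
Now $2\varepsilon\|a\|\|v\|\le N$ and
$c_0\sqrt N\|w\|\le\frac\delta2N+\frac{c_0^2}{2\delta}\|w\|^2$. Hence
$\dot V\le-\frac\delta2N+\frac{c_0^2}{2\delta}\|w\|^2$, which gives the claim.
\end{proof}

\end{document}
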